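\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\Id}{{\rm Id}}

\title[Refraction-reflection strategies with a dividend allowance]{Refraction-reflection strategies when unused dividend allowance is carried forward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the optimal dividend problem with capital injection when the bound on the dividend rate is replaced by an allowance, which accrues as a subordinator and can be saved up to a limit $\kappa\in[0,\infty]$. The surplus and the allowance form a two-dimensional L\'evy process; the allowance and the negative part of the surplus are assumed integrable. We prove that it is optimal to reflect the surplus at zero and to pay as much as is allowed above a bounded level, which is a nonincreasing function of the saved allowance. The controlled process exists and is pathwise unique. Linear accrual with $\kappa=0$ is the problem that P\'erez and Yamazaki solved in the dual model. In that model we show that the optimal curve is unique, and for $\kappa=0$ we extend their formulae for the level and the value function to every such allowance. For linear accrual, $0<\kappa<\infty$ and unbounded upward jumps, the optimal curve in the dual model is not constant.

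\noindent\small{\textbf{Key words:} dividends; capital injection; L\'evy processes; refraction; supermodularity; Wiener--Hopf factorization; dual model.}
\end{abstract}

\maketitle

\section{Introduction}

In the bail-out dividend problem, the surplus of a company follows a L\'evy process $Y$, and shareholders must cover every deficit at a unit cost $\beta>1$. They maximize the expected net present value (NPV) of dividends less these costs. With unrestricted dividends a double barrier strategy is optimal. This is due to Avram et al.\ \cite{APP} for spectrally negative $Y$ and to Bayraktar et al.\ \cite{BKY} for spectrally positive $Y$, which is known as the dual model. Noba \cite{N21} treated two-sided jumps.

P\'erez and Yamazaki \cite{PY} required the cumulative dividends $L$ to have a density bounded by $\delta$. Their Theorem 4.1 states that, in the dual model, it is optimal to refract the surplus at an explicit level and to reflect it at zero. The spectrally negative case is in \cite{PYY}. Noba \cite{N23} covered general L\'evy processes, assuming that the equation of the refracted process is well posed. Further work deals with level-dependent bounds in diffusion models \cite{RRS,GMRR}, periodic payment dates \cite{MNP}, Markov additive surplus \cite{N26} and ratcheting \cite{GX}.

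A bound on the rate has two restrictive features: the right to pay grows deterministically, and it is lost unless used at once. Dividend covenants, by contrast, typically define a stock of payable funds that grows with earnings and is carried forward \cite{Kalay}. We remove both restrictions. Given a subordinator $A$, possibly dependent on $Y$, an initial allowance $k\ge0$ and a limit $\kappa\in[0,\infty]$, we ask only that
\begin{equation}\label{constraint}
L_t\le k+A_t\quad(t\ge0),\qquad L_t-L_s\le\kappa+A_t-A_s\quad(0\le s<t).
\end{equation}
The constraint of \cite{PY,PYY,N23} is the case $A_t=\delta t$, $k=\kappa=0$. For $A_t=\delta t$ and $\kappa>0$, \eqref{constraint} is the leaky bucket constraint of queueing theory \cite{Cruz}. For $\kappa=\infty$ it is a fuel constraint, studied for other control problems in \cite{BSW,Bank}. We know of no earlier treatment of the bail-out problem under the general constraint \eqref{constraint}. When $\kappa>0$ it is a two-dimensional singular control problem.

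We assume that $(Y,A)$ is a L\'evy process with $\E Y_1^-<\infty$ and $\E A_1<\infty$. There are two groups of results.
\begin{enumerate}
\item For every such $(Y,A)$ and every $\kappa$, a refraction-reflection strategy is optimal, its level being a nonincreasing function $b^*$ of the saved allowance (Theorem \ref{main}). The controlled process exists and is pathwise unique, and $b^*$ has an explicit upper bound that depends on neither $A$ nor $\kappa$.
\item In the dual model the optimal curve is unique (Proposition \ref{curve}). For $\kappa=0$ we compute the level and the value function for every $A$ (Theorem \ref{explicit}); taking $A_t=\delta t$ gives back \cite[Theorem 4.1]{PY}. Carrying allowance forward never lowers the level. If $A_t=\delta t$, $0<\kappa<\infty$ and the jumps of $Y$ are unbounded, then $b^*$ is not constant (Theorem \ref{carry}).
\end{enumerate}
For $\kappa>0$ we obtain $b^*$ as a limit of discrete-time curves, not in closed form.

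The proofs need no smoothness of the value function. We solve the problem on a time grid using $L^\natural$-concavity \cite{Murota}, following Zipkin's use of this notion for lost-sales inventories \cite{Zipkin}. We then pass to the limit path by path. The uniqueness argument that permits this is in the spirit of comparison results for reflection maps such as \cite{KW}. The supremum of $Y-A$ in our formula for the level plays a part similar to that of the shortfall in capacitated inventory models \cite{Tayur}.

Section \ref{sec_prelim} collects the tools, and Section \ref{sec_process} defines the controlled process. The dividend problem is solved in Section \ref{sec_dividend}. Section \ref{sec_dual} is devoted to the dual model and Section \ref{sec_examples} to examples. A compactness argument is left to the appendix.

\section{Preliminaries}\label{sec_prelim}

\subsection{L\'evy processes}
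Let $(Y,A)$ be a two-dimensional L\'evy process started at the origin, with $A$ nondecreasing. We use the usual augmentation of its natural filtration. Fix $q>0$, $\beta>1$ and $\kappa\in[0,\infty]$, and assume throughout that
\begin{equation}\label{moments}
\E Y_1^-<\infty\qquad\text{and}\qquad\E A_1<\infty .
\end{equation}
Then $\E\sup_{s\le t}Y_s^-=O(1+t)$. For $x,z\ge0$ and $\gamma>1$, put
\begin{gather*}
\tau_x:=\inf\{t\ge0:x+Y_t<0\},\qquad \zeta_z:=\inf\Big\{t\ge0:\sup_{s\le t}Y_s-Y_t>z\Big\},\\
B(\gamma):=\inf\{z\ge0:\gamma\,\E e^{-q\zeta_z}\le1\}<\infty .
\end{gather*}
By \cite[Theorem 6.5]{K}, at least one of the following holds:
\begin{enumerate}
\item[(I)] $\tau_0=0$ a.s., so that $\tau_x\downarrow0$ as $x\downarrow0$;
\item[(II)] $Y$ has bounded variation and a nonnegative drift.
\end{enumerate}

For $n\ge1$ let $h:=2^{-n}$ and $\rho:=e^{-qh}$. The multiples of $h$ are called grid times, and $[t]_n$ is the last grid time in $[0,t]$. We write
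\[
Pf(x):=\rho\,\E f(x+Y_h).
\]
Define $\tau^n_x$ and $\zeta^n_z$ like $\tau_x$ and $\zeta_z$, using grid times only. By right-continuity, $\tau^n_x\downarrow\tau_x$ and $\zeta^n_z\downarrow\zeta_z$.

\begin{lemma}\label{walk}
Let $0\le x\le z$, and let $M$ be bounded and nonincreasing on $\R$. At grid times set $\xi_t:=z+Y_t-\max_{jh\le t}Y_{jh}$, and let $\zeta:=\zeta^n_{z-x}$, the first time that $\xi<x$.
\begin{enumerate}
\item[(i)] If $M\le PM$ on $[x,z]$, then $M(z)\le\E[e^{-q\zeta}M(\xi_\zeta)]$.
\item[(ii)] If $M\ge PM$ on $[x,z]$ and $M$ is constant on $[z,\infty)$, then $M(z)\ge\E[e^{-q\zeta}M(\xi_\zeta)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\xi_{t+h}=(\xi_t+Y_{t+h}-Y_t)\wedge z$. Also $M(y\wedge z)\ge M(y)$, with equality in case (ii). Hence $e^{-qt}M(\xi_t)$, stopped at $\zeta$, is a bounded submartingale in case (i) and a bounded supermartingale in case (ii).
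\end{proof}

\subsection{Scale functions}\label{sec_scale}
By the \emph{dual model} we mean that $Y$ has no negative jumps and is not a subordinator. Then (I) holds and $\E Y_1^-<\infty$. Let $\psi(\theta):=\log\E e^{-\theta Y_1}$. For $p\ge0$, the scale function $W^{(p)}$ vanishes on $(-\infty,0)$, is continuous and nondecreasing on $[0,\infty)$, is positive on $(0,\infty)$, and has Laplace transform $1/(\psi(\theta)-p)$. Put $Z^{(q)}(x):=1+q\int_0^xW^{(q)}(y)\diff y$ and $W:=W^{(0)}$.

We use the following facts from \cite[Theorems 8.1, 8.7 and 8.10]{K}. First,
\begin{equation}\label{drawdown}
\E e^{-q\zeta_z}=1/Z^{(q)}(z),\qquad\text{so that}\qquad B(\gamma)=(Z^{(q)})^{-1}(\gamma).
\end{equation}
Second, for $a_1<x<a_2$, the process $x+Y$ leaves $[a_1,a_2]$ at $a_1$ with probability $W(a_2-x)/W(a_2-a_1)$. Its expected occupation measure up to the exit time has a density bounded by $W(a_2-x)$.

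If $\Pi$ is the L\'evy measure of $Y$, then \cite[Corollary 8.9]{Sato} gives, for $z>0$,
\begin{equation}\label{small}
\p(Y_h<-z)=o(h),\qquad\liminf_{h\downarrow0}h^{-1}\p(Y_h>z)\ge\Pi(z,\infty).
\end{equation}

\subsection{A class of concave functions}
Let $\mathcal C$ consist of the concave functions $f$ on $\R\times[0,\infty)$ such that
\begin{itemize}
\item $f(x,k)$ is nondecreasing in both variables, $\beta$-Lipschitz in $x$ and $1$-Lipschitz in $k$;
\item $|f(x,k)|\le C(1+k+x^-)$ for some constant $C$;
\item $(x,k,m)\mapsto f(x-m,k-m)$ is supermodular on the lattice $\{m\le k\}\subset\R^3$.
\end{itemize}
The last property is $L^\natural$-concavity. We write $\partial f$ for the right derivative in $x$ and $Df$ for the right derivative in the direction $(1,1)$. Thus $0\le\partial f\le Df\le\beta+1$. Supermodularity in the three pairs of variables shows that
\begin{equation}\label{mono}
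\begin{gathered}
Df\text{ is nonincreasing in $x$ and in $k$},\\
\partial f\text{ is nondecreasing in $k$ and nonincreasing in the direction $(1,1)$}.
\end{gathered}
\end{equation}
Being a supremum of continuous difference quotients, $Df$ is lower semicontinuous.

For $f\in\mathcal C$ define
\begin{equation}\label{bellman}
\begin{gathered}
F(x,k):=\rho\,\E f(x+Y_h,k+A_h),\qquad G(x,k):=F(x^+,k\wedge\kappa)-\beta x^-,\\
\mathcal Tf(x,k):=\max_{0\le l\le k}\{l+G(x-l,k-l)\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{preserve}
If $f\in\mathcal C$, then $F$, $G$ and $\mathcal Tf$ belong to $\mathcal C$. Moreover,
\begin{equation}\label{Gmax}
G(x,k)=\max\{F(x',k')-\beta(x'-x):x'\ge x^+,\ 0\le k'\le k\wedge\kappa\}.
\end{equation}
\end{lemma}
\begin{proof}
For $F$ the claim follows from \eqref{moments}. Identity \eqref{Gmax} holds because $F$ is monotone and $\beta$-Lipschitz in $x$. Concavity, monotonicity and the growth and Lipschitz bounds pass to $G$ and $\mathcal Tf$. For the Lipschitz bound of $\mathcal Tf$ in $k$, replace a payment $l$ from $(x,k+\epsilon)$ by the payment $(l-\epsilon)^+$ from $(x,k)$. Finally,
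\begin{align*}
G(x-m,k-m)&=\max\{F(x'-m,k'-m)-\beta(x'-x):x'\ge x\vee m,\ m\le k'\le k\wedge(m+\kappa)\},\\
\mathcal Tf(x-m,k-m)&=\max\{m'-m+G(x-m',k-m'):m\le m'\le k\}.
\end{align*}
The constraints bound differences of two variables, so they define sublattices. Maximizing a supermodular function over the sections of a sublattice gives a supermodular function \cite[Theorem 2.7.6]{Topkis}.
\end{proof}

\section{Refracted-reflected processes with an allowance}\label{sec_process}

This section is deterministic. A \emph{curve} is a nonincreasing right-continuous function $b:[0,\infty)\to[0,\infty)$ that is constant on $[\kappa,\infty)$. We denote its left limit at $k$ by $b_-(k)$ and set $b_-(0):=\infty$. When $\kappa=0$, a curve is a single level.

Let $y$ be c\`adl\`ag, and let $a\ge0$ be c\`adl\`ag and nondecreasing. A \emph{solution for} $(y,a,b)$ is a triple $(L,R,N)$ of nondecreasing right-continuous functions, null at time $0-$, such that
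\[
V:=y-L+R\ge0,\qquad K:=a-L-N\in[0,\kappa],
\]
and
\begin{enumerate}
\item[(S1)] $V_t\le b_-(K_t)$ for all $t\ge0$;
\item[(S2)] $V_t\ge b(K_t)$ for $\diff L$-a.e.\ $t$;
\item[(S3)] $K_t=\kappa$ and $V_t\le b(\kappa)$ for $\diff N$-a.e.\ $t$ (so $N=0$ if $\kappa=\infty$);
\item[(S4)] $V_t=0$ for $\diff R$-a.e.\ $t$, and the measures $\diff L$ and $\diff R$ are mutually singular.
\end{enumerate}
Here $L$ stands for dividends, $R$ for injected capital, $K$ for the saved allowance and $N$ for the allowance that has lapsed. While $K>0$, the pair $(V,K)$ is reflected at the curve in the direction $(-1,-1)$. While $V>b(0)$, we have $K=0$ and all accruing allowance is paid out, so the surplus is refracted.

If $\kappa=0$ and $a_t=\delta t$, then (S2) and (S3) say that dividends are paid at rate $\delta$ above $b$ and at rate $0$ below $b$. In particular, the refracted-reflected process of \cite{PY} gives a solution.

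\begin{proposition}\label{unique}
On any time interval $[0,T)$, $T\le\infty$, there is at most one solution for $(y,a,b)$.
\end{proposition}
\begin{proof}
Given two solutions, put $l:=L-L'$, $r:=R-R'$, $u:=N'-N$ and $m:=l\vee r\vee u$. Then $V-V'=r-l$ and $K-K'=u-l$. Hence
\begin{equation}\label{three}
r\le l\quad\diff R\text{-a.e.},\qquad u\le l\quad\diff N'\text{-a.e.},\qquad l\le r\vee u\quad\diff L\text{-a.e.}
\end{equation}
The first two follow from (S4) and (S3). For the third, if $V\ge b(K)$ and $K<K'$, then $V\ge b_-(K')\ge V'$.

Let $\mu$ be the positive part of the measure $\diff m$. We claim that
\begin{equation}\label{local}
\mu\le\diff L\text{ on }\{m=l\},\qquad\mu\le\diff R\text{ on }\{m=r\},\qquad\mu\le\diff N'\text{ on }\{m=u\}.
\end{equation}
If $m_t=l_t$, then $\Delta m_t\le\Delta l_t\le\Delta L_t$, which takes care of the atoms. The diffuse part of the derivative of a function of bounded variation does not charge the zero set of that function \cite[Proposition 3.92]{AFP}. Applying this to $m-l$ completes the proof of the first inequality, and the other two are proved alike.

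By \eqref{three} and \eqref{local}, $m=l$ holds $\mu$-a.e., so $\mu\le\diff L$. Since $\diff L\perp\diff R$, it follows that $\mu(m=r)=0$. Thus $r<l$, that is $V<V'$, holds $\mu$-a.e. The third part of \eqref{three} now gives $m=u$ $\mu$-a.e., so $\mu\le\diff N'$. But then (S2) and (S3) give $V\ge b(K)\ge b(\kappa)\ge V'$ $\mu$-a.e. Therefore $\mu=0$ and $m\le0$. Exchanging the two solutions shows that they coincide.
\end{proof}

If $y$ and $a$ change only at grid times, the solution is built recursively. At a grid time, let $(x,k)$ be the state after the increments of $y$ and $a$ have been added; at time $0$ this is $(y_0,a_0)$. Pay
\begin{equation}\label{rule}
l:=\max\{l'\in[0,k]:x-l'\ge b(k-l')\},\qquad\max\varnothing:=0 .
\end{equation}
Then inject $(x-l)^-$ and let $(k-l-\kappa)^+$ lapse. If $l>0$, then $x-l\ge b(k-l)\ge0$. If $l<k$, then $x-l\le b_-(k-l)$, and the right side equals $b(\kappa)$ when $k-l>\kappa$. So (S1)--(S4) hold.

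For curves, we write $b_n\to b$ if convergence holds at every continuity point of $b$ in $(0,\kappa)$, and also at $\kappa$ when $\kappa<\infty$.

\begin{proposition}\label{limit}
Let $b_n\to b$ as $n\to\infty$ along a sequence of integers. Assume one of the following:
\begin{enumerate}
\item[(a)] $\liminf_n\inf_kb_n(k)>0$;
\item[(b)] $y+y^\downarrow$ is nondecreasing for some nondecreasing c\`adl\`ag pure jump function $y^\downarrow$.
\end{enumerate}
Then a solution for $(y,a,b)$ exists. The solutions for $(y_{[\cdot]_n},a_{[\cdot]_n},b_n)$ converge to it at each of its continuity points.
\end{proposition}
The proof is in Appendix \ref{app}.

\section{The dividend problem with capital injection}\label{sec_dividend}

Fix $(x,k)\in\R\times[0,\infty)$. A triple $\pi=(L,R,N)$ of adapted, nondecreasing, right-continuous processes, null at $0-$, is \emph{admissible} if
\[
V_t:=x+Y_t-L_t+R_t\ge0\quad\text{and}\quad K_t:=k+A_t-L_t-N_t\in[0,\kappa],\qquad t\ge0.
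\]
The condition on $K$ implies \eqref{constraint}. Conversely, under \eqref{constraint} it holds with $N_t=\sup_{s\le t}(k+A_s-L_s-\kappa)^+$. The expected NPV of $\pi$ is
\[
v_\pi(x,k):=\E\int_{[0,\infty)}e^{-qt}(\diff L_t-\beta\,\diff R_t)=q\,\E\int_0^\infty e^{-qt}(L_t-\beta R_t)\diff t,
\]
and the value function is $v:=\sup_\pi v_\pi$. By \eqref{moments}, $-\infty<v(x,k)\le k+\E A_1/q$.

The \emph{refraction-reflection strategy} $\pi^b$ is the solution for $(x+Y,k+A,b)$, when it exists and is adapted. We call the curve $b$ \emph{optimal} if $\pi^b$ is defined and attains $v(x,k)$ for every $(x,k)$.

\subsection{The candidate curve}
We first solve the problem on the grid. Let $f_j:=\mathcal T^j0\in\mathcal C$. Then $|f_1(x,k)|\le k+\beta x^-$, and by induction
\[
|f_{j+1}-f_j|(x,k)\le\rho^j(k+j\,\E A_h+\beta\,\E Y_h^-),\qquad j\ge1 .
\]
Hence $f_j$ converges to a function $v_n\in\mathcal C$ with $\mathcal Tv_n=v_n$. Let $F_n$ and $G_n$ be given by \eqref{bellman} with $f=v_n$.

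Along a line of direction $(1,1)$, the function $v_n(x,k)-k$ is the running maximum of the concave function $G_n(x,k)-k$. Therefore
\begin{equation}\label{Dv}
Dv_n=1\vee DG_n .
\end{equation}
For $x<0$ we have $DG_n\ge\partial G_n=\beta$. For $x\ge0$,
\begin{equation}\label{DG}
DG_n(x,k)=\begin{cases}\rho\,\E\,Dv_n(x+Y_h,k+A_h),&k<\kappa,\\ \rho\,\E\,\partial v_n(x+Y_h,\kappa+A_h),&k\ge\kappa.\end{cases}
\end{equation}
Define $b_n(k):=\inf\{x:DG_n(x,k)\le1\}\ge0$. By \eqref{mono} and lower semicontinuity,
\begin{equation}\label{bn}
DG_n(x,k)\le1\iff x\ge b_n(k),
\end{equation}
and $b_n$ is nonincreasing, right-continuous and constant on $[\kappa,\infty)$. The next lemma shows that it is finite, hence a curve.

\begin{lemma}\label{bounds}
\begin{enumerate}
\item[(i)] We have $b_n\le B(\beta+1)$. If $\kappa<\infty$, then $b_n(\kappa)\le B(\beta)$.
\item[(ii)] If $\kappa=\infty$, then $\liminf_n\inf_kb_n(k)\ge B(\beta)$.
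\item[(iii)] For $x\ge0$, $\partial G_n(x,k)\ge\beta\,\E e^{-q\tau_x^n}$. In case (I), $\liminf_n\inf_kb_n(k)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $0\le z<b_n(0)$ and $M:=Dv_n(\cdot,0)\le\beta+1$. On $[0,z]$ we have $1<M=DG_n(\cdot,0)\le PM$, by \eqref{DG} and \eqref{mono}. Lemma \ref{walk}(i) gives
\[
1<(\beta+1)\E e^{-q\zeta^n_z}\le(\beta+1)\E e^{-q\zeta_z},
\]
so $z\le B(\beta+1)$. For the second bound, repeat the argument with $M:=Dv_n(\cdot,\kappa)=1\vee\partial G_n(\cdot,\kappa)\le\beta$.

(ii) Let $M:=\inf_kDv_n(\cdot,k)$. Then $M\ge PM$ on $[0,\infty)$ and $M\ge\beta$ on $(-\infty,0)$. If $z\ge b_n(k)$ for some $k$, then $M=1$ on $[z,\infty)$, and Lemma \ref{walk}(ii) gives $\beta\,\E e^{-q\zeta^n_z}\le1$. For $z<B(\beta)$ this fails when $n$ is large.

(iii) Let $M:=\inf_k\partial G_n(\cdot,k)\ge0$, a nonincreasing function. If $l$ attains the maximum defining $\mathcal Tv_n(x,k)$, then using the same $l$ from $(x+\epsilon,k)$ shows that
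\begin{equation}\label{envelope}
\partial v_n(x,k)\ge\partial G_n(x-l,k-l).
\end{equation}
The right side is at least $M(x)$. Thus $M\ge PM$ on $[0,\infty)$, while $M=\beta$ on $(-\infty,0)$. Optional stopping gives the inequality. In case (I), for a fixed small $x>0$, its right side exceeds $1$ for all large $n$, and then $b_n\ge x$.
\end{proof}

\begin{lemma}\label{discrete}
Every admissible $(L,R,N)$ satisfies
\[
q\,\E\int_0^\infty e^{-qt}\big(L_{[t]_n}-\beta R_{[t]_n}\big)\diff t\le v_n(x,k).
\]
Equality holds for the solution $(L^n,R^n,N^n)$ for $(x+Y_{[\cdot]_n},k+A_{[\cdot]_n},b_n)$.
\end{lemma}
\begin{proof}
Put $(x_0,k_0):=(x,k)$. For $j\ge1$, let $(x_j,k_j)$ be $(V,K)_{(j-1)h}$ plus the next increment of $(Y,A)$. Let $l_j$ and $r_j$ be the increments of $L$ and $R$ over $((j-1)h,jh]$, with $l_0=L_0$ and $r_0=R_0$. By \eqref{Gmax},
\[
l_j-\beta r_j+F_n(V_{jh},K_{jh})\le v_n(x_j,k_j).
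\]
For $(L^n,R^n,N^n)$ this is an equality, because by \eqref{bn} and concavity the payment \eqref{rule} attains the maximum in \eqref{bellman}. Further, $F_n(V_{jh},K_{jh})$ is the conditional expectation of $\rho\,v_n(x_{j+1},k_{j+1})$ at time $jh$, and its modulus is at most $C(1+k+A_{jh})$. Multiply by $\rho^j$, take expectations and sum over $j$.
\end{proof}

By Lemma \ref{bounds}(i) and Helly's theorem, $b_n\to b^*$ along a subsequence, for some curve $b^*$. This is our candidate. It does not depend on the initial state.

\subsection{Verification}

\begin{theorem}\label{main}
Assume \eqref{moments} and let $\kappa\in[0,\infty]$. For every $(x,k)\in\R\times[0,\infty)$ there is a.s.\ exactly one solution for $(x+Y,k+A,b^*)$. It is adapted, and it is optimal:
\[
v(x,k)=v_{\pi^{b^*}}(x,k)=\lim_{n\to\infty}v_n(x,k).
\]
Moreover, $b^*\le B(\beta+1)$. If $\kappa<\infty$, then $b^*(\kappa)\le B(\beta)$. If $\kappa=\infty$, then $b^*\ge B(\beta)$.
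\end{theorem}
\begin{proof}
We work along the chosen subsequence. In case (I), condition (a) of Proposition \ref{limit} holds by Lemma \ref{bounds}(iii). In case (II), condition (b) holds a.s., with $y^\downarrow_t=\sum_{s\le t}(\Delta Y_s)^-$. Hence a solution $(L^*,R^*,N^*)$ exists, and it is unique by Proposition \ref{unique}. Since $L^*_t=\inf_{s>t}\liminf_nL^n_s$, and likewise for $R^*$ and $N^*$, it is adapted and so admissible.

Let $\pi$ be admissible. We have $R_{[t]_n}\le R_t$, and $L_{[t]_n}\uparrow L_t$ for a.e.\ $t$. So Lemma \ref{discrete} gives $v_\pi\le\liminf_nv_n$. On the other hand, $L^n_t-\beta R^n_t$ is at most $k+A_t$ and converges to $L^*_t-\beta R^*_t$ for a.e.\ $t$. Fatou's lemma and the equality in Lemma \ref{discrete} give $\limsup_nv_n\le v_{\pi^{b^*}}$. Therefore
\[
v\le\liminf_nv_n\le\limsup_nv_n\le v_{\pi^{b^*}}\le v .
\]
Every subsequence has a further subsequence to which this argument applies, so the whole sequence $v_n$ converges to $v$. The bounds on $b^*$ follow from Lemma \ref{bounds}.
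\end{proof}

In particular, $v$ is concave and satisfies \eqref{mono}. Also $Dv\ge1$, because an extra unit of both cash and allowance can be paid out at once, and $v(x,k)=v(0,k)+\beta x$ for $x<0$.

\section{The dual model}\label{sec_dual}

In this section $Y$ is as in Section \ref{sec_scale}. Then $\inf_kb^*(k)>0$ by Lemma \ref{bounds}(iii). By \eqref{drawdown}, $B(\beta)$ is the optimal barrier for unrestricted dividends found in \cite{BKY}.

\begin{proposition}\label{curve}
In the dual model there is only one optimal curve. It is given by
\[
b^*(k)=\inf\{x:Dv(x,k)=1\}\qquad\text{for finite }k\in[0,\kappa].
\]
\end{proposition}
\begin{proof}
Let $b$ be optimal. If $x>b(k)$, then by (S1) and (S3) the strategy $\pi^b$ started at $(x+\epsilon,k+\epsilon)$ pays at least $\epsilon$ at time $0$. So $v(x+\epsilon,k+\epsilon)\le v(x,k)+\epsilon$, and $Dv(x,k)=1$.

Conversely, suppose that $Dv(x_0,k)=1$ with $x_0<b(k)$. Then $x_0\ge0$, and $Dv=1$ on $[x_0,\infty)\times[k,\infty)$. Choose $\epsilon>0$ with $x_0+4\epsilon<b(k+2\epsilon)$, and with $k+2\epsilon<\kappa$ if $k<\kappa$. Put $x:=x_0+2\epsilon$ and
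\[
T:=1\wedge\inf\{t:|Y_t|+A_t>\epsilon\}>0 .
\]
Start $\pi^b$ from $(x,k)$ and from $(x+\epsilon,k+\epsilon)$. By Proposition \ref{unique}, neither strategy pays or injects before $T$.

Consider the two states at time $T$, before any action is taken. The first is $(x+Y_T,k')$ with $k'\ge k$, and $x+Y_T>x_0$ because $Y$ has no negative jumps. The second is $(x+Y_T+\epsilon,k'+\epsilon)$ if $k<\kappa$, and $(x+Y_T+\epsilon,k')$ if $k=\kappa$. In both cases the values of $v$ at these states differ by at most $\epsilon$. From $T$ on, each strategy is the solution for the shifted input. The strong Markov property and the optimality of $b$ give
\[
\epsilon=v(x+\epsilon,k+\epsilon)-v(x,k)\le\epsilon\,\E e^{-qT}<\epsilon,
\]
a contradiction.
\end{proof}

Consequently $b_n\to b^*$ along the whole sequence.

\subsection{Explicit solution without carry-forward}
Let $X:=Y-A$, which may jump in both directions. Let $\overline X$ and $\underline X$ be its supremum and infimum up to an independent exponential time of rate $q$. Their analogues over grid times, $\overline X_n$ and $\underline X_n$, converge to them a.s.

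Let $\sigma^+$ and $\sigma^-$ be the first positive grid times at which $X>0$ and $X\le0$, respectively. Put
\[
Q^\pm f(x):=\E[e^{-q\sigma^\pm}f(x+X_{\sigma^\pm})],\qquad c^\pm:=1-\E e^{-q\sigma^\pm},\qquad\widetilde Pf(x):=\rho\,\E f(x+X_h).
\]
The Wiener--Hopf factorization for random walks \cite[Chapter XVIII]{Feller} states that, on bounded functions,
\begin{equation}\label{WH}
\begin{gathered}
\Id-\widetilde P=(\Id-Q^+)(\Id-Q^-),\qquad c^+c^-=1-\rho,\\
\E f(\cdot+\overline X_n)=c^+(\Id-Q^+)^{-1}f,\qquad\E f(\cdot+\underline X_n)=c^-(\Id-Q^-)^{-1}f .
\end{gathered}
\end{equation}
In particular $\theta\mapsto1/\E e^{-\theta\overline X_n}$ is a Bernstein function, and hence so is its limit. Write
\[
1/\E e^{-\theta\overline X}=1+d\theta+\int_{(0,\infty)}(1-e^{-\theta r})\nu(\diff r),
\]
and let $\Lambda$ be the measure on $[0,\infty)$ with mass $d$ at $0$ and density $1+\nu(r,\infty)$ on $(0,\infty)$. Then
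\begin{equation}\label{Lambda}
\int_{[0,\infty)}e^{-\theta r}\Lambda(\diff r)=\frac1{\theta\,\E e^{-\theta\overline X}},\qquad\theta>0 .
\end{equation}
The function
\[
\Gamma(s):=q\int_{[0,s]}W^{(q)}(s-r)\Lambda(\diff r)
\]
is continuous and strictly increasing on $(0,\infty)$.

\begin{theorem}\label{explicit}
Consider the dual model with $\kappa=0$ and $\E A_1<\infty$. The optimal level is the unique root $b_0^*>0$ of $1+\Gamma(b)=\beta$, and
\[
v(x,0)=\frac{\E A_1}q-\E(b_0^*-x-\underline X)^+-\int_0^{(b_0^*-x)^+}\Gamma(s)\diff s,\qquad x\ge0 .
\]
\end{theorem}
\begin{proof}
The curves $b_n$ are constants and converge to the optimal level $b>0$. Put
\[
p_n:=\partial G_n(\cdot,0),\qquad g_n:=p_n\vee1,\qquad u_n:=(1-p_n)^+,
\]
so that $p_n=g_n-u_n$. The concave functions $G_n(\cdot,0)=v_n(\cdot,0)$ converge to $v(\cdot,0)$. Hence $p_n\to p:=\partial v(\cdot,0)$ at the continuity points of $p$. Let $g:=p\vee1$.

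(i) \emph{Factorization.} Here $G_n$ does not depend on $k$, and the best payment from $(z,a)$ is $(z-b_n)^+\wedge a$. Hence
\begin{equation}\label{median}
\partial v_n(z,a)=g_n(z)-u_n(z-a)=(p_n(z)\vee1)\wedge p_n(z-a).
\end{equation}
By \eqref{DG}, $(\Id-P)g_n=(\Id-\widetilde P)u_n$ on $[0,\infty)$. Define
\[
H_n(x):=\E g_n(x+\overline X_n),\qquad\chi_n:=(\Id-Q^-)u_n/c^- .
\]
Since $\overline X_n\ge0$ and convolution operators commute, \eqref{WH} gives
\begin{equation}\label{H}
(\Id-P)H_n=(1-\rho)\chi_n\ \text{ on }[0,\infty),\qquad u_n=\E\chi_n(\cdot+\underline X_n)\ \text{ on }\R .
\end{equation}
The function $u_n$ is nonnegative, nondecreasing and zero below $b_n$. So $\chi_n\ge0$, and $\chi_n=0$ below $b_n$. The function $H_n$ is nonincreasing, takes values in $[1,\beta]$, and equals $1$ on $[b_n,\infty)$.

(ii) \emph{The limit of $H_n$.} Fix $0<x<b$. For $z>b$ and large $n$, Lemma \ref{walk}(ii) gives
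\[
1\ge H_n(x)\,\E e^{-q\zeta^n_{z-x}}.
\]
For $x<x'<z<b$ and large $n$, Lemma \ref{walk}(i) on $[x',z]$ gives
\[
1\le H_n(z)\le H_n(x)\,\E e^{-q\zeta^n_{z-x'}}+\frac{\beta\,\p(Y_h<x-x')}{1-\rho}.
\]
The last term accounts for a step from $[x',z]$ to below $x$, and it tends to $0$ by \eqref{small}. Let $n\to\infty$, and then $z\to b$ and $x'\downarrow x$. By \eqref{drawdown}, $H_n(x)\to Z^{(q)}(b-x)$. Therefore
\begin{equation}\label{conv}
\E g(x+\overline X)=Z^{(q)}(b-x)\qquad\text{for a.e.\ }x\in(0,b).
\end{equation}

(iii) \emph{The level.} The function $f(s):=g(b-s)-1$ vanishes for $s<0$. By \eqref{conv}, its convolution with the law of $\overline X$ equals $q\int_0^sW^{(q)}(r)\diff r$ for a.e.\ $s\in(0,b)$. By \eqref{Lambda}, the convolution of that law with $\Lambda$ is Lebesgue measure on $[0,\infty)$. Convolving with $\Lambda$ and differentiating, we get $f=\Gamma$ a.e.\ on $(0,b)$. Lemma \ref{bounds}(iii) and (I) show that $g(0+)=\beta$. Hence $1+\Gamma(b)=\beta$.

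(iv) \emph{The value function.} For $x\ge b_n$, \eqref{H} gives
\[
1-\frac{(\beta-1)\p(x+Y_h<b_n)}{1-\rho}\le\chi_n(x)\le1 .
\]
By \eqref{small}, $\chi_n\to1$ uniformly on $[b+\epsilon,\infty)$ for each $\epsilon>0$. The second part of \eqref{H} then shows that $u_n(x)\to\p(x+\underline X>b)$ for a.e.\ $x$. Thus
\[
p(x)=\p(x+\underline X\le b)+\Gamma(b-x)1_{\{x<b\}}\qquad\text{for a.e.\ }x>0 .
\]
Finally, $v(x,0)\le\E A_1/q$. Taking $L=A$ and $R_t=\sup_{s\le t}(x+X_s)^-$ shows, by dominated convergence, that $v(x,0)\to\E A_1/q$ as $x\to\infty$. Integrating $p$ over $(x,\infty)$ completes the proof.
\end{proof}

\subsection{The effect of carry-forward}

\begin{theorem}\label{carry}
Consider the dual model with $\kappa\in(0,\infty]$ and $\E A_1<\infty$, and let $b_0^*$ be as in Theorem \ref{explicit}.
\begin{enumerate}
\item[(i)] For all $k\ge0$, we have $b_0^*\le b^*(k)\le(Z^{(q)})^{-1}(\beta+1)$.
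\item[(ii)] Suppose that $\kappa<\infty$, that $A_t=\delta t$ with $\delta\ge0$, and that $\Pi$ has unbounded support. Then $b^*(k)>b^*(\kappa)$ for every $k<\kappa$. In particular, no constant curve is optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The upper bound is part of Theorem \ref{main}. For $\kappa=\infty$ that theorem also gives $b^*\ge B(\beta)\ge b_0^*$. Let $\kappa<\infty$ and $p_n:=\partial G_n(\cdot,\kappa)$. We claim that, for $a\ge0$,
\[
\partial v_n(z,\kappa+a)\ge(p_n(z)\vee1)\wedge p_n(z-a).
\]
Let $l$ be a best payment from $(z,\kappa+a)$. If $l\ge a$, then \eqref{envelope} and \eqref{mono} give the lower bound $p_n(z-a)$. If $l<a$, then \eqref{envelope} gives the lower bound $p_n(z-l)\ge p_n(z)$, and paying $l+\epsilon$ from $(z+\epsilon,\kappa+a)$ gives the lower bound $1$. This proves the claim.

Define $\mathcal Up(x):=\beta$ for $x<0$, and
\[
\mathcal Up(x):=\rho\,\E\big[(p(x+Y_h)\vee1)\wedge p(x+X_h)\big],\qquad x\ge0 .
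\]
This operator is a monotone contraction on bounded Borel functions, and $p_n\ge\mathcal Up_n$ by the claim. So $p_n$ dominates the fixed point of $\mathcal U$. By \eqref{median}, that fixed point is the function $p_n$ for $\kappa=0$. Hence $b_n(\kappa)$ is at least the discrete level for $\kappa=0$, and in the limit $b^*(\kappa)\ge b_0^*$.

(ii) Put $b:=b^*(\kappa)>0$ and $g_n:=Dv_n(\cdot,\kappa)\ge1$. By \eqref{mono} and \eqref{Dv}, $Dv_n(\cdot,k)\ge g_n$ for all $k$, with equality for $k\ge\kappa$. For $z>0$,
\[
\partial v_n(z,\kappa+\delta h)\le\frac{v_n(z,\kappa+\delta)-v_n(0,\kappa+\delta)}z .
\]
Since $v_n\to v$ and $v(\cdot,\kappa+\delta)$ is bounded above, there is $z_0>0$ such that the left side is at most $1/2$ for all $z\ge z_0$ and all large $n$. Thus \eqref{DG} gives
\[
g_n(x)\le Pg_n(x)-\tfrac\rho2\,\p(Y_h>z_0),\qquad0\le x<b_n(\kappa).
\]
For $x\ge b_n(\kappa)$ we have $g_n(x)=1\le Pg_n(x)+qh$. By \eqref{small}, there is $c>0$ such that, for large $n$,
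\begin{equation}\label{sub}
Pg_n(x)-g_n(x)\ge h\big(c1_{\{x<b_n(\kappa)\}}-q1_{\{x\ge b_n(\kappa)\}}\big),\qquad x\ge0 .
\end{equation}

Fix a continuity point $k\in(0,\kappa)$ of $b^*$. Choose $t>0$ with $k+2\delta t<\kappa$, and then $\epsilon\in(0,b/2)$ with $4\epsilon W(2\epsilon)\le t$. For $\eta\in(0,\epsilon)$ put $x:=b+\eta/2$. Let $T$ be the minimum of $2t$ and the exit time of $x+Y$ from $[b-2\epsilon,b+\eta]$. Let $T_n$ be the first grid time that is at least $2t$ or at which $x+Y$ is outside this interval, so that $T_n\downarrow T$.

By \eqref{Dv} and \eqref{DG}, $e^{-qs}Dv_n(x+Y_s,k+\delta s)$ is a supermartingale on the grid up to $T_n$. Hence $Dv_n(x,k)\ge\E[e^{-qT_n}g_n(x+Y_{T_n})]$. Summing \eqref{sub} up to $T_n$ and applying Fatou's lemma, we obtain
\begin{equation}\label{gain}
\liminf_nDv_n(x,k)\ge1+\E\int_0^Te^{-qs}\big(c1_{\{x+Y_s<b\}}-q1_{\{x+Y_s\ge b\}}\big)\diff s .
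\end{equation}

We estimate the right side with the facts in Section \ref{sec_scale}. The negative term has modulus at most $q\eta W(\eta/2)$. The process leaves $[b-\epsilon,b+\eta]$ at the lower end with probability at least $W(\eta/2)/W(2\epsilon)$, and the mean exit time is at most $2\epsilon W(\eta/2)$. By Markov's inequality, it leaves at the lower end before time $t$ with probability at least $W(\eta/2)/(2W(2\epsilon))$. After that it stays in $(b-2\epsilon,b)$ for a positive time whose law does not depend on $\eta$. So the positive term is at least $c'W(\eta/2)$, with $c'>0$ independent of $\eta$.

For $\eta<c'/q$ the right side of \eqref{gain} exceeds $1$. Then $b_n(k)>x$ for large $n$, so $b^*(k)\ge x>b$. Such points $k$ accumulate at $\kappa$, and $b^*$ is nonincreasing, so the inequality holds for every $k<\kappa$. The last assertion follows from Proposition \ref{curve}.
\end{proof}

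\section{Examples}\label{sec_examples}

We evaluate Theorem \ref{explicit} in two cases where $X$ has no negative jumps. Let $\psi_X(\theta):=\log\E e^{-\theta X_1}$, and let $\Phi>0$ solve $\psi_X(\Phi)=q$. By \cite[Section 8.1]{K}, $-\underline X$ is exponential with rate $\Phi$, and
\[
\E e^{-\theta\overline X}=\frac q\Phi\,\frac{\theta-\Phi}{\psi_X(\theta)-q}.
\]
Hence, for large $\theta$,
\begin{equation}\label{transform}
\int_0^\infty e^{-\theta s}\Gamma(s)\diff s=\frac{\Phi\,(\psi_X(\theta)-q)}{\theta(\theta-\Phi)(\psi(\theta)-q)} .
\end{equation}

\subsection{Bounded dividend rate}
Let $A_t=\delta t$, so that $\psi_X(\theta)=\psi(\theta)+\delta\theta$. By \eqref{transform}, $1+\Gamma$ has Laplace transform $(\theta-\Phi)^{-1}\big(1+\delta\Phi/(\psi(\theta)-q)\big)$. The equation for the level becomes
\[
1+\delta\Phi\int_0^be^{-\Phi u}W^{(q)}(u)\diff u=\beta e^{-\Phi b}.
\]
This is the equation of P\'erez and Yamazaki, so Theorems \ref{main} and \ref{explicit} contain \cite[Theorem 4.1]{PY}.

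\subsection{A share of each gain}
Let $Y_t=-ct+S_t$, where $c>0$ and $S$ is a compound Poisson process of rate $\lambda$ with exponential jumps of mean $1/\mu$. Let $A_t=\delta t+\alpha S_t$ with $0\le\alpha<1$, so that a fraction $\alpha$ of each gain may be paid at once. With $\mu':=\mu/(1-\alpha)$, we have $\psi_X(\theta)=(c+\delta)\theta-\lambda\theta/(\mu'+\theta)$ and
\[
\frac{\Phi(\psi_X(\theta)-q)}{\theta(\theta-\Phi)}=\frac q\theta+\frac{\lambda\Phi}{(\mu'+\Phi)(\mu'+\theta)} .
\]
The optimal level is therefore the root of
\[
Z^{(q)}(b)+\frac{\lambda\Phi}{\mu'+\Phi}\int_0^be^{-\mu'r}W^{(q)}(b-r)\diff r=\beta .
\]
As $\alpha\uparrow1$ it tends to the barrier $(Z^{(q)})^{-1}(\beta)$ of \cite{BKY}.

\appendix
\section{Proof of Proposition \ref{limit}}\label{app}

Let $z:=(y,a)$ in case (a) and $z:=(y,a,y^\downarrow)$ in case (b). The discretizations $z_{[\cdot]_n}$ converge to $z$ in the Skorokhod topology \cite[Proposition VI.6.37]{JS}. After time changes that tend locally uniformly to the identity, they become step functions $z^n$ converging to $z$ locally uniformly. Conditions (S1)--(S4) are invariant under time changes. It therefore suffices to show that the solutions $(L^n,R^n,N^n)$ for $(y^n,a^n,b_n)$ converge locally uniformly to a solution for $(y,a,b)$. In case (a) we may assume that $b_n\ge\underline b>0$ for all $n$.

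(i) \emph{Compactness.} The solutions are locally bounded uniformly in $n$, since $L^n+N^n\le a^n$ and $R^n_t\le\sup_{s\le t}(L^n_s-y^n_s)^+$. Fix $0\le s<t$, and let $\omega$ be the sum of the oscillations of the components of $z^n$ on $[s,t]$. In case (a), assume that $\omega<\underline b$. Dropping the index $n$, we claim that
\begin{equation}\label{osc}
N_t-N_s\le\omega,\qquad L_t-L_s\le\omega,\qquad R_t-R_s\le2\omega .
\end{equation}

At the last jump $u$ of $N$ in $(s,t]$ we have $K_u=\kappa\ge K_s$. This gives the first bound.

At the last jump $u$ of $L$ in $(s,t]$, either $K_u\ge K_s$, or $V_u\ge b(K_u)\ge b_-(K_s)\ge V_s$. Hence
\[
L_t-L_s\le(a_u-a_s)\vee(y_u-y_s+R_u-R_s).
\]
In case (a), $R_u=R_s$: if $u'$ were the last jump of $R$ in $(s,u]$, then $V_u\le y_u-y_{u'}<\underline b$, contrary to (S2). In case (b), (S4) gives $\Delta R\le(\Delta y)^-\le\Delta y^\downarrow$ at positive times. The second bound follows in both cases.

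At the last jump $u$ of $R$ in $(s,t]$ we have $V_u=0\le V_s$. So $R_t-R_s\le\omega+L_t-L_s$, which proves \eqref{osc}.

Any bounded time interval can be covered by finitely many intervals $[t_i,t_{i+1})$ on which $z$ has oscillation as small as we please. By \eqref{osc}, the solutions have small oscillation on these intervals for all large $n$. A diagonal argument shows that every subsequence has a further subsequence converging locally uniformly. Call the limit $(L,R,N)$.

(ii) \emph{The limit is a solution.} Clearly $V\ge0$ and $0\le K\le\kappa$. If $k\in(0,K_t)$ is a continuity point of $b$, then $V^n_t\le b_n(k)$ for large $n$. Letting $n\to\infty$ and then $k\uparrow K_t$ gives (S1).

Suppose that $V_t<b(K_t)$. Take $k=\kappa$ if $K_t=\kappa$. Otherwise take a continuity point $k\in(K_t,\kappa)$ with $V_t<b(k)$. On some interval $[t,t+\epsilon)$ we then have $K^n\le k$ and $V^n<b_n(k)$ for all large $n$. So $\diff L^n$ does not charge this interval, and by uniform convergence neither does $\diff L$. Countably many such intervals cover $\{t:V_t<b(K_t)\}$, which gives (S2). The same argument gives (S3) and the first part of (S4).

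In case (a), $\diff L$ is carried by $\{V\ge\underline b\}$ and $\diff R$ by $\{V=0\}$, so they are mutually singular. In case (b), $\diff R\le\diff y^\downarrow$ on $(0,\infty)$, so $\diff R$ is purely atomic. Also $\Delta L\,\Delta R=0$ by uniform convergence, so the measures are again mutually singular.

By Proposition \ref{unique} all subsequential limits agree, and hence the whole sequence converges. \qed

\end{document}
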